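\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spn}{span}

\title{A Short Proof of the Fundamental Lemma\\ for Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The fundamental lemma of Padoan, Eising, and Markovsky concerns controllable,
discrete-time, affine time-invariant systems of order $n$. If the input windows
of length $n+L$ in an experiment affinely span their ambient space, then every
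trajectory of length $L$ is an affine combination of the measured windows of
length $L$. We prove this by one dimension count: a trajectory missed by the
data would produce $n+1$ missing directions at horizon $n+L$, where the
excitation condition leaves room for at most $n$. The proof applies the
definition of controllability once. It uses neither the Cayley--Hamilton
theorem, nor polynomial matrices, nor the linear fundamental lemma. The
state-space version, including its rank condition, follows as a special case.
\end{abstract}

\section{Introduction}

Many data-driven control methods replace a parametric model by a Hankel matrix
of measurements~\cite{survey}. For linear time-invariant (LTI) systems, this is
justified by the \emph{fundamental lemma} of Willems, Rapisarda, Markovsky, and
De~Moor~\cite{willems2005}: when a controllable system of order $n$ is driven by
an input that is persistently exciting of order $n+L$, the recorded windows of
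length $L$ span all trajectories of that length.

Constant offsets, such as those left by linearizing away from an equilibrium,
lead to \emph{affine} time-invariant (ATI) systems. Padoan, Eising, and
Markovsky~\cite[Theorems~7 and~8]{pem} showed that the lemma holds for
controllable ATI systems with the same order $n+L$, provided that affine
combinations replace linear ones in both the hypothesis and the conclusion. This
paper gives a short proof of their result that works directly with trajectories.

\medskip
\textit{Related work.}
The original proof of the linear lemma~\cite{willems2005} studies polynomial
annihilators. The state-space proof of van Waarde, De~Persis, Camlibel, and
Tesi~\cite{vanwaarde2020} places $n+1$ shifts of an annihilator of the data in a
space of dimension at most $n$, and concludes with the Cayley--Hamilton theorem.
The quantitative proof in~\cite{berberich2023} also rests on that theorem.
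Proofs based on signal generators are available for single-input
systems~\cite{markovsky2023,yang2026}. For affine systems, a data-driven
representation was derived from a rank condition in~\cite{berberich2022}, and
that condition was derived from controllability and classical excitation of
order $n+L+1$ in~\cite{martinelli2022}. The proofs in~\cite{martinelli2022}
and~\cite{pem} both adapt the one in~\cite{vanwaarde2020}.

The idea of playing $n+1$ shifts against $n$ spare dimensions is due
to~\cite{willems2005,vanwaarde2020}, which are the closest antecedents of our
argument. Raising a rank one window at a time is familiar from online experiment
design~\cite{vanwaarde2022}. Selecting an extremal time at which a relation
fails is a classical device, used for instance in Massey's bound on the length
of a shift register~\cite{massey1969}.

\medskip
\textit{Contributions.}
The two theorems are due to~\cite{pem}; our contribution is their proof. We
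shift a \emph{trajectory} where the earlier proofs shift an annihilator.
Controllability makes this trajectory vanish eventually, and its shifts are then
independent modulo the data because they form a triangular pattern. To our
knowledge, this argument is new in the linear case as well. No result
of~\cite{pem} is used.

\medskip
\textit{Paper organization.}
Section~\ref{sec:systems} collects the definitions, and Section~\ref{sec:fl}
states the theorems. Section~\ref{sec:discussion} compares the proof with earlier
ones. Section~\ref{sec:example} shows by example that the count is tight, and
Section~\ref{sec:conclusion} concludes. Both proofs are given in full in the
appendix.

\medskip
\textit{Notation and terminology.}
We write $[a,b]$ for an interval of integers, $\one$ for a column of ones, and
$\sigma$ for the shift, $(\sigma w)(t)=w(t+1)$. The \emph{window} of length $k$
of a sequence $w$ at time $t$ is
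\[
w^{[k]}(t):=\col\bigl(w(t),\dots,w(t+k-1)\bigr).
\]
A sequence on $[1,k]$ is identified with its only window of length $k$. For $w$
defined on $[1,T]$ and $k\in[1,T]$, the \emph{Hankel matrix} $H_k(w)$ has the
columns $w^{[k]}(1),\dots,w^{[k]}(T-k+1)$. The dimension of a non-empty affine
set is that of the vector space formed by the differences of its elements. The
affine hull of the columns of a matrix $M$ is
$\aff M:=\{Mg\mid \one^\top g=1\}$. Subtracting the first column from the others
shows that
\begin{equation}\label{eq:rankdim}
\rank\begin{bmatrix}M\\ \one^\top\end{bmatrix}=\dim\aff M+1 .
\end{equation}

\section{Affine systems}\label{sec:systems}

We work in the setting of~\cite{pem}. A \emph{system} is a set
$\B\subseteq(\R^q)^{\Z}$, always assumed non-empty. It is \emph{affine} if it is
closed under affine combinations, and \emph{time-invariant} if $\sigma\B=\B$.
Its \emph{trajectories of length $k$} are the restrictions of its elements to
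$[1,k]$. For an ATI system, they form an affine set $\B|_{[1,k]}$, which contains
every window of length $k$ of every element of $\B$. The model class $\A$
consists of the ATI systems that are \emph{complete}, meaning that membership can
be tested on finite intervals.

\subsection{Controllability}

A system $\B$ is \emph{controllable} if, given $w_1,w_2\in\B$ and $t_1\in\Z$, one
can find $w\in\B$ and $t_2\ge t_1$ with
\begin{equation}\label{eq:patch}
w(t)=w_1(t)\ \text{ for } t<t_1,\qquad w(t)=w_2(t)\ \text{ for } t\ge t_2 .
\end{equation}
A pair $(A,B)\in\R^{n\times n}\times\R^{n\times m}$ is \emph{controllable} if
$[\,B\ \ AB\ \cdots\ A^{n-1}B\,]$ has rank $n$.

\subsection{Integer invariants}

An \emph{input} of $\B\in\A$ is a maximal group of variables that can be assigned
arbitrarily on all of $\Z$. The inputs of $\B$ are those of its linear translate
$\B-\B$, so they all have the same size $m=\mathbf{m}(\B)$~\cite{willems1986}.
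The \emph{order} $\mathbf{n}(\B)$ is defined as the least $n$ for which $\B$ is
the set of all $w=\col(u,y)$ that satisfy, for some $x$, equations of the form
\begin{equation}\label{eq:ss}
\sigma x=Ax+Bu+E,\qquad y=Cx+Du+F,
\end{equation}
with $x(t)\in\R^n$ and $u(t)\in\R^m$, possibly after reordering the variables.
A solution of~\eqref{eq:ss} on $[1,k]$ is an affine function of
$x(1),u(1),\dots,u(k)$. Counting these parameters gives
\begin{equation}\label{eq:dim}
\dim\B|_{[1,k]}\le \mathbf{m}(\B)\,k+\mathbf{n}(\B)\qquad\text{for all } k\ge1 .
\end{equation}
Nothing else about the order is needed. If one prefers to define it as the order
of the LTI system $\B-\B$, the same parameter count gives~\eqref{eq:dim}.

\section{Fundamental lemma for affine systems}\label{sec:fl}

Following~\cite{pem}, we call $u_d:[1,T]\to\R^m$ \emph{persistently exciting of
order $k$ for the model class $\A$} if $k\le T$ and
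\begin{equation}\label{eq:pe}
\rank\begin{bmatrix}H_k(u_d)\\ \one^\top\end{bmatrix}=mk+1 .
\end{equation}
We state the behavioral result under the assumptions that the proof uses.

\begin{theorem}[Fundamental lemma, behavioral form]\label{thm:beh}
Let $\B$ be a controllable ATI system with variables $w=\col(u,y)$, where
$u(t)\in\R^m$. Let $L\ge1$ and $n\ge0$ be integers such that
\begin{equation}\label{eq:room}
\dim\B|_{[1,n+L]}\le m(n+L)+n .
\end{equation}
If $w_d=\col(u_d,y_d)\in\B|_{[1,T]}$ and $u_d$ is persistently exciting of order
$n+L$ for the model class $\A$, then
\[
\B|_{[1,L]}=\{H_L(w_d)\,g\mid \one^\top g=1\}.
\]
\end{theorem}

If $\B\in\A$ and $u$ is an input, then~\eqref{eq:room} holds with
$n=\mathbf{n}(\B)$, by~\eqref{eq:dim}. Theorem~\ref{thm:beh} therefore contains
\cite[Theorem~7]{pem}, for every $L\ge1$. Counting the state among the system
variables yields \cite[Theorem~8]{pem}, which reads as follows.

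\begin{theorem}[Fundamental lemma, state-space form]\label{thm:ss}
Let $(A,B)$ be controllable, let $L\ge1$, and let $(u_d,x_d,y_d)$
solve~\eqref{eq:ss} on $[1,T]$. If $u_d$ is persistently exciting of order $n+L$
for the model class $\A$, then:
\begin{itemize}
\item[(i)] With $X_d:=[\,x_d(1)\ \cdots\ x_d(T-L+1)\,]$, one has
\[
\rank\begin{bmatrix}X_d\\ H_L(u_d)\\ \one^\top\end{bmatrix}=n+mL+1 .
\]
\item[(ii)] For every solution $(u,x,y)$ of~\eqref{eq:ss} on $[1,L]$, there is a
$g\in\R^{T-L+1}$ with
\[
u=H_L(u_d)\,g,\qquad y=H_L(y_d)\,g,\qquad \one^\top g=1 .
\]
\end{itemize}
\end{theorem}

\begin{remark}[Origin of the order $n+L$]
Suppose that the data miss a trajectory of length $L$. Steer it onto a trajectory
that extends the data. The error between the two is eventually zero, so it has a
\emph{last} window of length $L$ that the data do not explain. This window fits
into a window of length $n+L$ in $n+1$ positions, and each position gives a
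further missing direction. But the input data already account for $m(n+L)$
dimensions at that horizon, so by~\eqref{eq:room} at most $n$ can be missing.
\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with earlier proofs}

The proof in~\cite{pem} starts with Theorem~\ref{thm:ss}(i). It propagates a left
null vector through the state equations while tracking the offsets, eliminates
the state by the Cayley--Hamilton theorem, and reaches the controllability matrix
by back-substitution. Part~(ii) then takes a factorization through observability
and Toeplitz matrices. The behavioral form requires, in addition, that a minimal
realization of a controllable behavior have a controllable pair $(A,B)$. The
linear proofs in~\cite{vanwaarde2020,berberich2023} likewise eliminate the state
to obtain a rank condition, and pass to trajectories afterwards. A reduction to
the linear lemma, for instance by differencing the data, would still need a proof
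of that lemma.

The proof in the appendix has none of these steps. It obtains the behavioral form
from~\eqref{eq:patch} and~\eqref{eq:room}, and the only maps it involves are
coordinate projections. Both parts of the state-space form then follow by
selecting rows. The algebraic proofs do carry extra information that ours does
not recover, such as the singular value bounds of~\cite{berberich2023} and the
refinement by the minimal polynomial in~\cite{yu2021}.

\subsection{Linear systems and multiple experiments}

If $\B$ is linear, take $\tilde w=0$ in the proof of Theorem~\ref{thm:beh}, and
replace both $\D_k$ and $\aff H_k(w_d)$ by the column space of $H_k(w_d)$. The
bound $\dim\D_{n+L}\ge m(n+L)$ then follows from the classical condition
$\rank H_{n+L}(u_d)=m(n+L)$, and the same lines prove the linear
lemma~\cite{willems2005}.

For several experiments, each of length at least $n+L$, place their Hankel
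matrices side by side in the hypothesis and in the conclusion, as
in~\cite{vanwaarde2020}. The proof applies unchanged, with $\tilde w$ extending
the first experiment.

\section{Example}\label{sec:example}

Let $n\ge1$ and $N=n+L$. The scalar delay $y(t)=u(t-n)$ has a controllable
realization with state $x(t)=\col(u(t-n),\dots,u(t-1))$. Drive it on all of $\Z$
by the input that equals one at the multiples of $N$ and zero elsewhere, and
record the samples on $[1,T]$, where $T\ge2N-1$.

The input windows of length $N-1$ are the unit vectors and the zero vector, so
$u_d$ is persistently exciting of order $n+L-1$ for the model class $\A$.
However, $\col(x_d(t),u_d^{[L]}(t))$ lists one full period of the input, so its
entries sum to one. The conclusion of Theorem~\ref{thm:ss}(i) thus fails. If
$L\ge n$, every affine combination of the measured windows satisfies
\[
y(1)+\dots+y(n)+u(1)+\dots+u(L)=1,
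\]
so the zero trajectory is missed as well. The excitation order in
Theorems~\ref{thm:beh} and~\ref{thm:ss} therefore cannot be lowered in general.

The case $n=L=1$ displays the objects of the proof. The data $w_d$ alternate
between $(0,1)$ and $(1,0)$, so
\[
\D_1=\spn\{(1,-1)\},\qquad \D_2=\spn\{(1,-1,-1,1)\}.
\]
Deleting the input pulse at time $0$ produces the missing sample $w(1)=(0,0)$.
The error is $e(0)=(-1,0)$, $e(1)=(0,-1)$, and zero elsewhere. Hence $\tau=1$ and
\[
z_0=(0,-1,0,0),\qquad z_1=(-1,0,0,-1).
\]
Together with $\D_2$, these two vectors exactly fill the three-dimensional space
$\B|_{[1,2]}$. Excitation of order two would force $\dim\D_2\ge2$ and leave no
room for two further directions.

\section{Conclusion}\label{sec:conclusion}

The fundamental lemma for controllable ATI systems follows from the definition of
controllability and a count of parameters. The $n$ additional orders of
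excitation have a direct explanation: they turn one missing direction into $n+1$,
which is more than a state of dimension $n$ can accommodate.

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:beh}]
Put $N:=n+L$, and let $\D_k$ be the linear span of the differences of the columns
of $H_k(w_d)$, so that $\aff H_k(w_d)=w_d^{[k]}(1)+\D_k$. The rows of $H_N(u_d)$
are among those of $H_N(w_d)$, so~\eqref{eq:rankdim} and~\eqref{eq:pe} give
$\dim\D_N\ge mN$.

Since $\B$ is affine and time-invariant, $\aff H_L(w_d)\subseteq\B|_{[1,L]}$.
Suppose that some $v\in\B|_{[1,L]}$ lies outside $\aff H_L(w_d)$. Let
$\tilde w\in\B$ extend $w_d$. By~\eqref{eq:patch} with $t_1=L+1$, there is a
$w\in\B$ that equals $v$ on $[1,L]$ and equals $\tilde w$ at all large times. The
error $e:=w-\tilde w$ is eventually zero, while
$e^{[L]}(1)=v-w_d^{[L]}(1)\notin\D_L$. Hence there is a \emph{largest}
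$\tau\in\Z$ with
\[
e^{[L]}(\tau)\notin\D_L .
\]

For $j\in[0,n]$, let $z_j:=e^{[N]}(\tau-j)$, and let $P_j$ be the projection that
keeps the samples $j+1,\dots,j+L$ of a window of length $N$. It sends columns of
$H_N(w_d)$ to columns of $H_L(w_d)$, so $P_j\D_N\subseteq\D_L$. By the choice
of~$\tau$, the vector
\[
P_jz_i=e^{[L]}(\tau+j-i)
\]
belongs to $\D_L$ for $i<j$, but not for $i=j$. Therefore
\[
z_j\notin\D_N+\spn\{z_0,\dots,z_{j-1}\}\qquad\text{for every } j\in[0,n].
\]
By time-invariance, each $z_j$ and each generator of $\D_N$ is a difference of two
elements of $\B|_{[1,N]}$. It follows that
\[
\dim\B|_{[1,N]}\ \ge\ \dim\D_N+n+1\ \ge\ mN+n+1,
\]
which contradicts~\eqref{eq:room}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ss}]
Let $\B$ be the set of all solutions $\col(u,x,y)$ of~\eqref{eq:ss} on $\Z$. It is
an ATI system, and it satisfies~\eqref{eq:room} because a solution on $[1,n+L]$ is
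an affine function of $x(1),u(1),\dots,u(n+L)$. Since $(A,B)$ is controllable and
\[
x(t+n)=A^nx(t)+\sum_{i=0}^{n-1}A^{n-1-i}\bigl(Bu(t+i)+E\bigr),
\]
any state can be steered to any state in $n$ steps. Thus~\eqref{eq:patch} holds
with $t_2=t_1+n$. In particular, every state has a predecessor, so every solution
on a finite interval extends to an element of $\B$.

Apply Theorem~\ref{thm:beh} with $\col(x,y)$ in the role of $y$. For every
solution $(u,x,y)$ on $[1,L]$, it provides a $g$ with $\one^\top g=1$ and
\[
u=H_L(u_d)\,g,\qquad x=H_L(x_d)\,g,\qquad y=H_L(y_d)\,g .
\]
This contains~(ii). It also gives $x(1)=X_d\,g$. As $x(1)\in\R^n$ and
$u\in\R^{mL}$ are arbitrary, we obtain
\[
\aff\begin{bmatrix}X_d\\ H_L(u_d)\end{bmatrix}=\R^{n+mL},
\]
which is~(i) by~\eqref{eq:rankdim}.
\end{proof}

\end{document}
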